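# A Sharp Threshold for Learning Worst-Case Posteriors in Bounded-Degree Pairwise Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive belief propagation (Wang and Gordon 2020) aims to answer every posterior query in a latent-variable model from statistics of groups of observed variables. We determine when few samples and small groups can suffice for this goal. We study pairwise models on a known graph with $n$ variables and maximum degree $d+1$. Edge potentials lie in $[1-\tau,1+\tau]$, and the observables are binary with bounded node weights. Every query must be answered to a fixed additive accuracy, however unlikely its evidence.

If $d\tau\le1$, then $O(\log n)$ samples and groups of constant size suffice. If $d\tau>1$ and the accuracy is a small enough constant, the sample complexity is $e^{\Theta(n)}$, and exact marginals on a small constant fraction of the variables do not determine the answers. The same threshold holds on trees. Above it, trees with three latent states can require $\exp(n^{a})$ samples, while $\exp(n^{b})$ samples suffice for all trees, for constants $0<a\le b<1$. The lower bounds apply to all learners and use no computational assumption.

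## 1 Introduction

Latent-variable graphical models are often fitted only in order to predict some observed variables from others. Spectral methods exploit this by expressing predictions through observable moments, without recovering the latent parameters (Hsu, Kakade, and Zhang 2009; Parikh et al. 2012).

Wang and Gordon (2020) take this approach to general graphs with predictive belief propagation (PBP). A PBP message is a prediction about a *core group* of observed variables, which plays the role of a finite window in a time series. The maps between messages are learned by two-stage regression, with other observed variables as instruments. The stated guarantee is consistency for arbitrary posterior queries. It does not bound the number of samples or the number of variables in each regression.

One would like to strengthen this guarantee to polynomially many samples and small regressions. Some assumption is needed, since a transition of tiny probability can hide a whole branch of a model from the data. The natural assumption is that all interactions have bounded strength. On chains this is enough, because distant evidence is forgotten.

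In this paper we show that on branching graphs it is enough exactly up to $d\tau=1$, the uniqueness threshold of the Ising model on the $(d+1)$-regular tree. For the model class of Section 2, our contributions are:

(1) For every $d\tau>1$, we construct two trees with three latent states whose answers to one query differ by a constant. Their observed laws are $\exp(-n^{a})$-close and have identical marginals on all sets of fewer than $n^a$ variables (Sections 3 and 4).

(2) On loopy graphs, with four latent states, we replace $n^a$ by $\Omega(n)$. At small constant accuracy, counting empirical frequencies is therefore optimal up to the constant in the exponent (Section 5).

(3) For $d\tau\le1$, we show that windows of constant radius and $O(\log n)$ samples give any fixed accuracy, with no rank condition (Section 6).

(4) For trees, and more generally for bounded treewidth, we give an estimator that needs only $\exp(n^{b})$ samples with $b<1$. For trees with unrestricted finite latent alphabets, our bounds locate the exponent within $\log_d12$ of $\log_d(d\tau)$ (Section 6).

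### 1.1 Related Work

Earlier hardness results for latent models embed noisy parity and are computational (Mossel and Roch 2005; Bresler et al. 2018). The sample lower bounds for recovering the structure of a latent tree are polynomial (Mossel, Roch, and Sly 2013). Bresler and Karzand (2020) study learning for the purpose of prediction, on fully observed trees. We know of no earlier superpolynomial sample lower bound for posterior queries on trees whose degree, alphabets and interactions are all bounded.

The closest constructions are broadcast processes in which small sets of leaves are independent of the root although all the leaves together are informative (Mossel 2001; Mossel and Peres 2003; Koehler and Mossel 2022). Huang and Mossel (2025) prove low-degree hardness below the Kesten–Stigum bound. Those results limit restricted estimators on typical data. We borrow the idea of hiding a signal from small sets. Our bounds hold for all estimators and reach down to the uniqueness threshold.

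That threshold also governs approximate counting (Weitz 2006; Sly 2010; Sly and Sun 2014). Contribution (3) is an application of the correlation-decay method from that literature. Section 5 combines Sly's use of two-phase gadgets with locally consistent parity systems (Grigoriev 2001; Schoenebeck 2008).

## 2 Formulation of the Learning Problem

Fix an integer $d\ge1$ and constants $\tau\in(0,1)$ and $B\ge1$. A *model* consists of a simple graph with at most $n$ vertices and maximum degree at most $d+1$, together with a law

$$
P(y)\propto\prod_v\phi_v(y_v)\prod_{uv}\psi_{uv}(y_u,y_v),\qquad \phi_v>0,\quad 1-\tau\le\psi_{uv}\le1+\tau .
$$

Up to scaling, the last condition says that $|\log\psi_{uv}|\le\operatorname{artanh}\tau$. The variables in a set $\mathscr O$ are observed. They take values in $\{\pm1\}$ and satisfy $1/B\le\phi_v(1)/\phi_v(-1)\le B$. The other variables are latent and have arbitrary finite alphabets. Put

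$$
\lambda=\frac{1+\tau}{1-\tau},\qquad p_0=\frac1{1+B\lambda^{d+1}} .
$$

Given all other variables, an observed variable takes each value with probability at least $p_0$.

**Input:** the constants $d,\tau,B$, the graph, the set $\mathscr O$, and $N$ independent samples of $X_{\mathscr O}$.

**Output:** an estimate of $P[X_Q=1\mid X_{\mathcal E}=x_{\mathcal E}]$ for every $Q\in\mathscr O$, every $\mathcal E\subseteq\mathscr O\setminus\{Q\}$ and every $x_{\mathcal E}$.

The learner succeeds if, with probability at least $2/3$, all its estimates are within $\varepsilon\in(0,1)$. Let $N_{\rm graph}(n,\varepsilon)$ be the least $N$ for which some learner succeeds on all models. Define $N_{\rm tree}(n,\varepsilon)$ in the same way for trees. Asymptotic notation refers to $n\to\infty$ with $d,\tau,B,\varepsilon$ fixed.

As in Wang and Gordon's formulation, the evidence is arbitrary. This matters. With bounded alphabets, polynomially many samples suffice in total variation (Brustle, Cai, and Daskalakis 2020), and hence for most evidence drawn from the model itself. Our lower bounds concern atypical evidence.

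## 3 Hidden Switches

### 3.1 Preliminaries

**Hard Pairs** Two models with the same graph and observed set form a *$k$-hard pair at accuracy $\varepsilon$* if:

- their marginals agree on every set of fewer than $k$ observed variables;
- their observed laws are within $e^{-k}$ in total variation;
- their answers to some query differ by more than $2\varepsilon$.

A successful learner distinguishes the two models with probability at least $2/3$. The laws of $N$ samples are within $Ne^{-k}$ in total variation, so

$$
N\ge e^{k}/3. \tag{1}
$$

This holds even if the learner knows both models and the query in advance.

**Reach** A configuration of PBP specifies a junction tree, core groups, instruments, features and regression methods. Its *reach* is the largest number of observed variables that enter one two-stage regression or the root tensor. Suppose the reach is less than $k$, and run the regressions on the exact distribution in place of samples. The output is then the same for both members of a $k$-hard pair, so it errs by more than $\varepsilon$ on one of them. A larger reach may restore consistency, but (1) still applies.

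### 3.2 Difficulty Facing Parity Constructions

A parity of $k$ variables is invisible to smaller sets. If it is routed directly through edges of the form $1+\tau\sigma\sigma'$, however, it loses a factor $\tau$ at each edge. Its effect on the posteriors is then exponentially small as well. We need a signal that disappears on average and keeps constant size at one chosen piece of evidence.

### 3.3 The Central Idea

We track these two sizes separately and alternate two operations. The first squares the average size, up to a constant, and reduces the size at the chosen evidence by a constant factor. The second restores the size at the chosen evidence and increases the average size by only a constant factor. Restoration is where we use $d\tau>1$. Repeating the two operations makes the average size doubly exponentially small in the depth.

### 3.4 Definition of Blocks

**Definition 1.** A *block* is a rooted tree model in which each vertex has at most $d$ children. Its observed variables are its leaves, and they have node weight $1$. Its root has an *output* $s\in\{\pm1\}$, which is a function of the root's state. For leaf values $x$, let $Z(x)>0$ be the total weight of the latent configurations, and let $Y(x)$ be the same sum with an extra factor $s$. We require

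$$
\mathbb E Z=1,\qquad \mathbb E Y=0,
$$

where $\mathbb E$ averages over uniformly random $x$.

**Definition 2.** The *leak* of a block is $\ell=\mathbb E|Y|$. Its *strength* is $w=Y(\mathbf 1)/Z(\mathbf 1)\in[-1,1]$, where $\mathbf 1$ is the all-ones assignment. Its *order* is the least degree of a monomial in the multilinear expansion of $Y$.

The order is at least $1$. A single observed variable is a block, with $Z=1$ and $Y=x$.

### 3.5 Relationship between Successive Blocks

Let $\nu$ be a finitely supported signed measure on $[-1,1]$ with $\sum_z|\nu(z)|=1$, and let $0<t\le\tau$. A *$(\nu,t)$-level* joins $d$ copies of a block to a new latent root. The root has states $z\in\operatorname{supp}\nu$, node weight $|\nu(z)|$ and output $\operatorname{sign}\nu(z)$. Its edge to the $i$-th copy has potential $1+tzs_i$.

**Lemma 1.** *Suppose that $r\ge1$ and $\sum_z\nu(z)z^j=0$ for $0\le j<r$. A $(\nu,t)$-level produces a block and multiplies the order by at least $r$. If $d\tau\ell\le1$, the new leak is at most $2(d\tau\ell)^r$. The new strength is*

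$$
\Phi_{\nu,t}(w)=\frac{\sum_z\nu(z)(1+tzw)^d}{\sum_z|\nu(z)|(1+tzw)^d}.
$$

Measures with vanishing moments are a standard device in minimax lower bounds. The simplest two are

$$
\nu_1=\tfrac12(\delta_1-\delta_{-1}),\qquad \nu_2=\tfrac14(\delta_1-2\delta_0+\delta_{-1}),
$$

which have $r=1$ and $r=2$. The first gives an Ising level, with $\Phi_{\nu_1,t}(w)=\tanh(d\operatorname{artanh}(tw))$.

**Lemma 2 (switches).** *Let $d\tau>1$. There are $w_0\in(0,\frac12]$ and $c_0>0$, with $w_0=\frac12$ when $d\tau\ge12$, such that:*

*(i) $\Phi_{\nu_1,\tau}(w)\ge\min\{(1+c_0)w,\,w_0\}$ for all $w\in[0,1]$;*

*(ii) for every $\eta>0$ there is a block with binary latent variables, leak at most $\eta$ and strength at least $w_0$.*

We call the block in (ii) an *$\eta$-switch*. Both lemmas are proved in Appendix **A.1**.

## 4 Main Construction

**Theorem 1.** *Let $d\tau>1$ and $B\ge1$.*

*(a) There are $a,\varepsilon>0$ such that, for all large $n$, there is an $n^a$-hard pair of trees at accuracy $\varepsilon$, with at most three states per latent variable.*

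*(b) Suppose $d\tau\ge12$ and put $r=\lfloor d\tau/6\rfloor$. For all large $n$ there is an $\Omega(n^{\log_dr})$-hard pair of trees at accuracy $\tau/5$, with at most $r+1$ states per latent variable.*

*In both cases the potentials come from a finite list that depends only on $d$ and $\tau$.*

### 4.1 Three States, Down to the Threshold

**Step 1. Choice of Constants:** Since $d\tau>1$, we have $d\ge2$. Thus $A(w)=(1+\tau w)^d+(1-\tau w)^d$ is increasing and exceeds $2$ on $(0,1]$. It follows that

$$
\Phi_{\nu_2,\tau}(w)=\frac{A(w)-2}{A(w)+2}
$$

is positive and increasing there. Choose an integer $K\ge1$ with $(1+c_0)^K\Phi_{\nu_2,\tau}(w_0)\ge w_0$, and put $C=2(d\tau)^2(2d\tau)^K$.

**Step 2. One Round:** A round is one $(\nu_2,\tau)$-level followed by $K$ levels of type $(\nu_1,\tau)$. It at least doubles the order. By Lemma 2(i), it preserves the inequality $w\ge w_0$.

Suppose $C\ell\le1$ at the start of the round. By Lemma 1, the leak after the first level and $j\le K$ further levels is at most

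$$
2(d\tau\ell)^2(2d\tau)^j\le C\ell^2\le\ell\le\frac1{d\tau}.
$$

The last inequality shows inductively that the lemma applies at each level. The leak $\ell'$ after the round therefore satisfies $C\ell'\le(C\ell)^2$.

**Step 3. Iteration:** Start from a $1/(eC)$-switch and perform $j$ rounds. The resulting block has order at least $2^j$, leak at most $\exp(-2^j)$ and strength at least $w_0$. It has $O(d^{(K+1)j})$ vertices.

**Step 4. Attaching the Query:** Join a new observed variable $X_Q$, with node weight $1$, to the root. Use the potential $1+\tau x_Qs$ in the model $P_+$ and $1-\tau x_Qs$ in the model $P_-$. By Definition 1, the normalized observed laws are

$$
P_\pm(x,x_Q)=2^{-|\mathscr O|}\bigl(Z(x)\pm\tau x_QY(x)\bigr).
$$

Their total variation distance is $\tau\ell$. Summing over any variable of a monomial cancels that monomial, so the two laws agree on all sets smaller than the order. Finally,

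$$
P_\pm[X_Q=1\mid x=\mathbf 1]=\frac{1\pm\tau w}2 .
$$

**Output:** The pair is $2^j$-hard at accuracy $\tau w_0/3$. Take the largest $j$ for which it has at most $n$ vertices. This proves part (a) for any $0<a<1/((K+1)\log_2d)$. ∎

### 4.2 More States, and a Nearly Optimal Exponent

**Step 1. Choice of Measure:** Here $r\ge2$. Let $z_j=-j/(r-1)$ for $0\le j<r$, and let $L_j$ be the Lagrange polynomials of these nodes. Let $\nu$ be the positive multiple of

$$
\delta_1-\sum_jL_j(1)\,\delta_{z_j}
$$

that has $\sum_z|\nu(z)|=1$. It annihilates all polynomials of degree less than $r$. Also,

$$
\sum_j|L_j(1)|\le\sum_j\frac{(2(r-1))^{r-1}}{j!\,(r-1-j)!}\le(4e)^{r-1}\le11^{r-1}.
$$

**Step 2. Strength:** Let $w\ge\frac12$. Then $0<1+\tau z_jw\le1$ for all $j$, whereas

$$
(1+\tau w)^d\ge(1+\tau/2)^d\ge e^{0.4d\tau}\ge e^{2.4r}\ge11^r .
$$

Hence $\Phi_{\nu,\tau}(w)\ge\frac{11-1}{11+1}\ge\frac12$.

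**Step 3. Leak:** Put $C=2(d\tau)^2$, so that $C^{r-1}\ge2(d\tau)^r$. If $C\ell\le1$, Lemma 1 gives $C\ell'\le(C\ell)^r$ after one $(\nu,\tau)$-level.

**Output:** Apply $j$ such levels to a $1/(eC)$-switch, and attach the query as before. The pair has $O(d^j)$ vertices. Its two answers differ by at least $\tau/2$, so it is $r^j$-hard at accuracy $\tau/5$. Taking the largest admissible $j$ proves part (b). ∎

## 5 Extending to Loopy Graphs through Parity-Check Codes

Loops allow the signal to be hidden from a constant fraction of all the variables.

**Theorem 2.** *Let $d\tau>1$ and $B\ge1$. There are $c,\varepsilon_0>0$ such that, for all large $n$, there is a $cn$-hard pair at accuracy $\varepsilon_0$, with at most four states per latent variable. Consequently $N_{\rm graph}(n,\varepsilon)=e^{\Theta(n)}$ for every fixed $\varepsilon\le\varepsilon_0$.*

We need a graph of bounded degree that acts as one spin with many connections.

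**Lemma 3.** *Let $d\tau>1$. There is $\mu\in(0,1)$ such that, for every $h>0$, there is a graph $\Gamma$ with the following properties. It has maximum degree $d+1$ and $D\ge4$ terminals, which are vertices of degree two. In the Ising model on $\Gamma$ with edge potentials $1+\tau\sigma\sigma'$, weight $e^{h\sigma}$ at each terminal and no other fields, every terminal has mean at least $\mu$.*

The proof is in Appendix **A.2**. What matters is that $\mu$ does not depend on $h$.

We also use a theorem of Gallager (1963). For each $D\ge4$ there is $\delta\in(0,1)$ with the following property. For all large multiples $m$ of $D$, some binary matrix with $m$ columns, three ones per column and $D$ ones per row has no nonzero kernel vector over $\mathbb F_2$ of weight less than $\delta m$.

**Step 1. Choice of Constants:** Set $\theta=\min\{\tau^5w_0,\mu^3/2\}$ and $h=\theta^2/6$. Take $\Gamma$ and $D$ from Lemma 3, and then $\delta$ from Gallager's theorem. Finally, choose $\eta>0$ with $2\eta^\delta\le1/e$, and fix an $\eta$-switch. Let $w\ge w_0$ be its strength and $S$ its number of leaves.

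**Step 2. Model Construction:** For each row of the matrix, take a latent copy of $\Gamma$ with no fields. For each column $i$, take a copy of the switch, with output $s_i$ and functions $Z_i,Y_i$. Assign to column $i$ one terminal from each of its three rows, using each terminal once. Call their spins $\sigma_{i1},\sigma_{i2},\sigma_{i3}$, and let $\chi_i$ be their product.

For each column, add two latent variables $(u_1,u_2)$ and $(v_1,v_2)$ in $\{\pm1\}^2$, with node weights $1/4$. Add five edges, with potentials

$$
1+\tau u_1\sigma_{i1},\quad 1+\tau u_2\sigma_{i2},\quad 1+\tau u_1u_2v_1v_2,\quad 1+\tau v_1\sigma_{i3},\quad 1+t\,v_2s_i .
$$

Take $t=0$ in the model $P_0$, and $t=\theta/(\tau^4w)\le\tau$ in the model $P_1$. Since $d\ge2$, all degrees are at most $d+1$. The graph has $\Theta(m)$ vertices.

**Step 3. The Observed Laws:** When the product of the five potentials is averaged over $u$ and $v$, only the empty term and the full term survive. The average is $1+\tau^4t\,\chi_is_i$. Let $\langle\cdot\rangle$ denote expectation under independent zero-field Ising models on the copies of $\Gamma$. Then

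$$
P_0(x)=2^{-|\mathscr O|}\prod_iZ_i,\qquad
P_1(x)=2^{-|\mathscr O|}\Bigl\langle\prod_i\bigl(Z_i+\tfrac\theta w\chi_iY_i\bigr)\Bigr\rangle .
$$

Both expressions are normalized, since each factor has average $1$ over its own leaves.

**Step 4. Indistinguishability:** Expanding the product gives

$$
2^{|\mathscr O|}(P_1-P_0)=\sum_{\emptyset\ne I\subseteq[m]}\Bigl(\frac\theta w\Bigr)^{|I|}\Bigl\langle\prod_{i\in I}\chi_i\Bigr\rangle\prod_{i\in I}Y_i\prod_{i\notin I}Z_i .
$$

The law of each copy of $\Gamma$ is invariant under flipping all its spins. A term therefore vanishes unless $I$ meets every row an even number of times, which forces $|I|\ge\delta m$. Each $Y_i$ has order at least $1$, so marginals on fewer than $\delta m$ variables agree. Since $\theta/w\le1$, the total variation distance is at most $2^m\eta^{\delta m}\le e^{-m}$.

**Step 5. Finding the Query:** Let $\langle\cdot\rangle_h$ denote expectation after adding the field $h$ at all $3m$ terminals, and let $M$ be the sum of the terminal spins. The relative entropy of this law with respect to the zero-field law is

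$$
h\langle M\rangle_h-\log\langle e^{hM}\rangle\le3mh .
$$

The three terminals of a column lie in independent copies of $\Gamma$, so $\langle\chi_i\rangle_h\ge\mu^3\ge2\theta$. Use Jensen's inequality under the tilted law, together with $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$:

$$
\log\frac{P_1(\mathbf 1)}{P_0(\mathbf 1)}
=\log\Bigl\langle\prod_i(1+\theta\chi_i)\Bigr\rangle
\ge\sum_i\langle\log(1+\theta\chi_i)\rangle_h-3mh
\ge\frac{m\theta^2}2 .
$$

Order the $mS$ observed variables. By the chain rule, some $j$ satisfies

$$
\frac{P_1[X_j=1\mid X_1=\dots=X_{j-1}=1]}{P_0[X_j=1\mid X_1=\dots=X_{j-1}=1]}\ge e^{\theta^2/(2S)} .
$$

The denominator is at least $p_0$, so the two answers differ by at least $p_0\theta^2/(2S)$.

**Output:** The pair is $\delta m$-hard at accuracy $\varepsilon_0=p_0\theta^2/(5S)$, and we may take $m=\Theta(n)$. By (1), $N_{\rm graph}\ge e^{\Omega(n)}$.

For the reverse inequality, each of the at most $3^n$ partial assignments has probability at least $p_0^n$. By Hoeffding's inequality, $e^{O(n)}$ samples estimate all these probabilities to relative error $\varepsilon/4$. Ratios of the estimates then answer every query within $\varepsilon$. ∎

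## 6 Upper Bounds

### 6.1 At and Below the Threshold

**Theorem 3.** *Let $d\tau\le1$. There is a radius $R=R(d,\tau,\varepsilon)$ such that, in every model, discarding the evidence at distance greater than $R$ from the query changes the answer by at most $\varepsilon/2$. Consequently $N_{\rm graph}(n,\varepsilon)=O(\log n)$.*

The proof is in Appendix **A.3**. Chains have $d=1$, so the theorem covers them for every $\tau<1$. Together with Theorem 1, it shows that the finite windows of time series carry over to this class of graphs exactly when $d\tau\le1$.

### 6.2 Trees Above the Threshold

**Theorem 4.** *Let $d\tau>1$. Put $q=1-\lambda^{-5}$ and $b=\log_d(dq)\in(0,1)$. Then*

$$
N_{\rm tree}(n,\varepsilon)\le\exp\bigl(O(n^b\log^2n)\bigr).
$$

*The estimator uses only empirical marginals on $O(n^b\log^2n)$ variables. For models of treewidth at most a fixed $\omega$, the same conclusions hold with some $b=b(d,\tau,\omega)<1$.*

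The proof is in Appendix **A.4**. Thus the fully exponential bound of Theorem 2 requires unbounded treewidth.

We have $q\le10\tau$, and $\lfloor d\tau/6\rfloor\ge d\tau/12$ when $d\tau\ge12$. For every $d\tau>1$ and every small enough $\varepsilon$, Theorems 1 and 4 therefore place all limit points of $\log\log N_{\rm tree}/\log n$ in

$$
(0,1)\cap\bigl[\log_d(d\tau/12),\ \log_d(10d\tau)\bigr].
$$

In particular, the exponent tends to $1$ as $d\to\infty$ for any fixed $\tau$, however small.

## 7 Conclusion

For pairwise models with bounded degree and bounded interactions, the number of samples needed to answer all posterior queries at a small constant accuracy is as follows.

| | $d\tau\le1$ | $d\tau>1$ |
|---|---|---|
| Trees, or fixed treewidth | $O(\log n)$ | between $\exp(n^{a})$ and $\exp(n^{b'})$, with $0<a\le b'<1$ |
| All graphs | $O(\log n)$ | $e^{\Theta(n)}$ |

Above the threshold, no choice of core groups, instruments or regression methods turns the consistency of PBP into a polynomial sample bound over this class. The same limit applies to EM and to exact maximum likelihood. A polynomial guarantee must restrict the evidence or assume more about the model, for example quantitative rank conditions. We have not determined the exact exponent on trees, or whether it tends to zero as $d\tau$ decreases to $1$.

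## Appendix

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The new functions are

$$
Z'=\sum_z|\nu(z)|\prod_{i=1}^d(Z_i+tzY_i),\qquad Y'=\sum_z\nu(z)\prod_{i=1}^d(Z_i+tzY_i).
$$

The factors depend on disjoint sets of leaves and have mean $1$. Hence $\mathbb EZ'=1$ and $\mathbb EY'=\sum_z\nu(z)=0$. Evaluating at $\mathbf 1$ gives the formula for the strength.

Let $m_j=\sum_z\nu(z)z^j$, so that $|m_j|\le1$ and $m_j=0$ for $j<r$. Then

$$
Y'=\sum_{I\subseteq[d],\,|I|\ge r}m_{|I|}\,t^{|I|}\prod_{i\in I}Y_i\prod_{i\notin I}Z_i .
$$

This proves the claim about the order. If $d\tau\ell\le1$, it also gives

$$
\mathbb E|Y'|\le\sum_{j\ge r}\frac{(d\tau\ell)^j}{j!}\le(e-1)(d\tau\ell)^r .
$$

Since $e-1<2$, the lemma follows. ∎

**Proof of Lemma 2.** Put $t=\min\{\tau,0.9/\sqrt d\}$. Since $d\ge2$, we have $dt>1$ and $dt^2<1$. The map $\Phi_{\nu_1,t}$ is increasing and has derivative $dt$ at zero. We can therefore choose $w_0\le\frac12$ and $c_0>0$ with

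$$
\Phi_{\nu_1,t}(w)\ge(1+c_0)w\qquad(0\le w\le w_0).
$$

If $d\tau\ge12$, then $dt\ge3$. In that case $\Phi_{\nu_1,t}(w)\ge\tanh(3w)\ge1.8w$ on $[0,\frac12]$, so $w_0=\frac12$ is allowed. Part (i) follows from monotonicity and $\Phi_{\nu_1,\tau}\ge\Phi_{\nu_1,t}$ on $[0,1]$.

For (ii), apply $j$ levels of type $(\nu_1,t)$ to a single observed variable. The strength starts at $1$ and stays at least $w_0$. For $\sigma=\pm1$, the recursion above reads

$$
Z'+\sigma Y'=\prod_{i=1}^d\ \sum_{\sigma'=\pm1}\frac{1+t\sigma\sigma'}2\,(Z_i+\sigma'Y_i).
$$

Thus $Z+\sigma Y$ is the density of the leaves, relative to the uniform law, in the binary symmetric broadcast process with root $\sigma$ and edge correlation $t$. The leak is the total variation distance between the two leaf laws. On the $d$-ary tree with $dt^2<1$, this distance tends to zero as $j\to\infty$ (Bleher, Ruiz, and Zagrebnov 1995; Evans et al. 2000). ∎

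### A.2 Proof of Lemma 3

We use two classical facts. Regular graphs of every degree at least three exist with arbitrarily large girth (Erdős and Sachs 1963). In a ferromagnetic Ising model with nonnegative fields, deleting edges or fields cannot increase the mean of a spin (Griffiths' inequality; Kelly and Sherman 1968). The comparison with a tree follows Dembo and Montanari (2010).

Put $f(H)=\operatorname{artanh}(\tau\tanh H)$. This function is increasing, $f'(0)=\tau$, and $0<f(H)<\tau H$ for $H>0$. In a rooted Ising tree with fields $h_v$, let $\tanh H_v$ be the mean of $v$ in its own subtree. Then

$$
H_v=h_v+\sum_{u\text{ child of }v}f(H_u).
$$

Fix $L$ with $\tau(d\tau)^L>2$. In a $(d+1)$-regular graph of girth $g$, choose a maximal set $\mathcal M$ of edges at pairwise distance greater than $2L$. Subdivide each edge of $\mathcal M$ by a new vertex, and let the new vertices be the terminals.

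For an original edge $uv$, the *branch of depth $j$* is the tree of nonbacktracking paths of length at most $j$ that start at $v$ and avoid $uv$. It includes the terminals on its edges, but depths and distances refer to the original graph. If $g>2j+2$, it is a subgraph. Let $a_j$ be the smallest value of $H$ at the root of a branch of depth $j$.

*The field is initially positive.* In a branch of depth $4L+3$, take an edge between depths $2L+1$ and $2L+2$. By maximality, some edge of $\mathcal M$ is within distance $2L$ of it. That edge has an endpoint in the branch at a depth between $1$ and $4L+2$, so it belongs to the branch. Hence $a_{4L+3}\ge f^{\circ(8L+6)}(h)>0$, where $f^{\circ k}$ is the $k$-fold iterate.

*Small fields grow.* The top $L$ levels of a branch contain at most one edge of $\mathcal M$. Drop the field at its terminal, and set $H=a$ at all vertices of depth $L$. The value at the root is then one of finitely many smooth increasing functions of $a$. Each vanishes at zero and has derivative at least $d^L\tau^{L+1}>2$ there. So there is $a_*>0$, independent of $h$ and $g$, such that

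$$
a_{j+L}\ge2\min\{a_j,a_*\}.
$$

It follows that $a_j\ge a_*$ for some $j=j(h)$, and we choose $g>2j+2$. Every terminal is adjacent to the root of a branch of depth $j$. Keeping only that branch and the connecting edge shows that the terminal has mean at least $\mu=\tau\tanh a_*$. Taking four disjoint copies of the graph ensures $D\ge4$. ∎

### A.3 Proof of Theorem 3

For positive functions $\alpha,\alpha'$ on a finite set, define

$$
\Delta(\alpha,\alpha')=\frac14\log\max_{a,b}\frac{\alpha(a)\alpha'(b)}{\alpha(b)\alpha'(a)} .
$$

For an edge potential $\psi$, write $(\Psi\alpha)(a)=\sum_c\psi(a,c)\alpha(c)$.

**Contraction along one edge.** With $f$ as in A.2, we claim that

$$
\Delta(\Psi\alpha,\Psi\alpha')\le f(\Delta(\alpha,\alpha')). \tag{2}
$$

This is a known refinement of Birkhoff's (1957) inequality (Cohen and Fausti 2023). We include a proof.

Fix $a,b$ and let $t=\tanh\Delta(\alpha,\alpha')$. The cross-ratio of $\Psi\alpha$ and $\Psi\alpha'$ at $(a,b)$ equals $\mathbb E[UV]/(\mathbb EU\,\mathbb EV)$. Here $U=\psi(a,\cdot)/\psi(b,\cdot)$, $V=\alpha/\alpha'$, and the expectation uses weights proportional to $\psi(b,\cdot)\alpha'$. After rescaling, $U\in[u_-,u_+]$ and $V\in[v_-,v_+]$, where $u_\pm=(1\pm\tau)^2$ and $v_\pm=(1\pm t)^2$.

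Let $u,v$ be the means, and write the covariance as $zuv$, so that the cross-ratio is $1+z$. We may assume $z\ge0$. Taking expectations in $(u_+-U)(V-v_-)\ge0$ and $(U-u_-)(v_+-V)\ge0$ gives

$$
zuv\le(u_+-u)(v-v_-),\qquad zuv\le(u-u_-)(v_+-v).
$$

We also have the identities

$$
4\tau u=u_-(u_+-u)+u_+(u-u_-),\qquad 4tv=v_+(v-v_-)+v_-(v_+-v).
$$

By the Cauchy–Schwarz inequality,

$$
16\tau t\,uv\ge\bigl(\sqrt{u_-v_+}+\sqrt{u_+v_-}\bigr)^2zuv=4(1-\tau t)^2zuv .
$$

Hence $1+z\le\bigl((1+\tau t)/(1-\tau t)\bigr)^2$, which is (2).

**Recursion on a general graph.** We use the telescoping of Weitz (2006), in a multi-spin form (see also Nair and Tetali 2007). To represent evidence, allow any nonnegative node weights that are not identically zero. Let $\alpha_v(a)>0$ be the partition function with $y_v=a$ and with $\phi_v$ omitted.

Consider two systems with the same graph and edge potentials, whose node weights agree within distance $j$ of $v$. Let $\Delta_j$ be the supremum of $\Delta(\alpha_v,\alpha_v')$ over all such pairs with maximum degree at most $d+1$ and $\deg v\le d$. Clearly $\Delta_0\le\frac d2\log\lambda$.

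Let $j\ge1$, let $v$ have neighbors $v_1,\dots,v_k$, and fix states $a,b$. Delete $v$. Let $T_i$ be the partition function obtained by adding the node weights $\psi_{vv_l}(a,\cdot)$ at $v_l$ for $l\le i$, and $\psi_{vv_l}(b,\cdot)$ for $l>i$. Then

$$
\frac{\alpha_v(a)}{\alpha_v(b)}=\prod_{i=1}^k\frac{T_i}{T_{i-1}},\qquad
\frac{T_i}{T_{i-1}}=\frac{(\Psi_i\beta_i)(a)}{(\Psi_i\beta_i)(b)} .
$$

Here $\Psi_i$ belongs to the edge $vv_i$, and $\beta_i$ is the unnormalized marginal of $v_i$ with the added weights placed only at the other neighbors.

After the deletion, $v_i$ has degree at most $d$, and the two systems agree within distance $j-1$ of it. So $\beta_i$ and $\beta_i'$ have the same support, on which $\Delta(\beta_i,\beta_i')\le\Delta_{j-1}$. By (2),

$$
\Delta(\alpha_v,\alpha_v')\le k\,f(\Delta_{j-1}).
$$

In particular, $\Delta_j\le d\,f(\Delta_{j-1})$. The map $d\,f$ is continuous and increasing, and $d\,f(H)<d\tau H\le H$ for $H>0$. Therefore $\Delta_j\to0$.

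**The estimator.** Discarding the evidence beyond distance $R$ changes the posterior log-odds by at most $4(d+1)f(\Delta_{R-1})$. It changes the posterior by at most a quarter of this, which is below $\varepsilon/2$ for large $R$.

A ball of radius $R$ has at most $s=(d+1)^{R+1}$ vertices. There are at most $n3^s$ partial assignments to observed variables inside such balls, and each has probability at least $p_0^s$. By Hoeffding's inequality, $O(\log n)$ samples estimate all these probabilities to relative error $\varepsilon/8$. Their ratios give the truncated posteriors within $\varepsilon/2$. ∎

### A.4 Proof of Theorem 4

We write the probability of the evidence as a sum of positive terms over partitions of the tree. The expansion is in the style of Fortuin and Kasteleyn (1972). Its cluster weights are a variant of tree cumulants (Zwiernik 2012), and they can be computed from observable marginals.

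Note first that $1-\lambda^{-1}=2\tau/(1+\tau)$. This gives $\tau\le q\le10\tau$, and in particular $dq>1$.

**Step 1. An Observable Expansion:** Let $\pi_v$ and $\pi_{uv}$ be the vertex and edge marginals, and put $\kappa_{uv}=\pi_{uv}/(\pi_u\pi_v)$. The marginal law of a connected vertex set $C$ is $\prod_{v\in C}\pi_v\prod_{e\in E(C)}\kappa_e$.

There are probability vectors $\alpha,\beta$ with $\pi_{uv}(a,b)\propto\alpha(a)\psi_{uv}(a,b)\beta(b)$. So $\kappa_{uv}(a,b)$ is $\psi_{uv}(a,b)$ times one weighted average of entries of $\psi_{uv}$, divided by two others. Hence $\lambda^{-2}\le\kappa_e\le\lambda^2$.

Put $\rho=\lambda^{-3}$, and fix a partial assignment $x$ to the observed variables. For connected $C$, define

$$
W(C)=\sum_{y_C\text{ consistent with }x}\ \prod_{v\in C}\pi_v\prod_{e\in E(C)}(\kappa_e-\rho).
$$

Write $P(x_C)$ for the probability of the part of $x$ that lies in $C$. Expanding the products over edges gives

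$$
P(x)=\sum_{F\subseteq E}\rho^{|F|}\prod_{C}W(C), \tag{3}
$$

$$
W(C)=\sum_{F\subseteq E(C)}(-\rho)^{|F|}\prod_{C'}P(x_{C'}). \tag{4}
$$

In each formula, the product runs over the components left after deleting $F$. With $c_1=p_0(\lambda^{-2}-\lambda^{-3})\in(0,1)$, the definition of $W$ also gives

$$
W(C)\ge c_1^{|C|}. \tag{5}
$$

**Step 2. Large Components Are Negligible:** Fix a full configuration $y$, and split each $\kappa_e$ as $\rho+(\kappa_e-\rho)$. After division by $P(y)$, the resulting terms give a law on $F$ in which the edges are deleted independently, with probabilities $\rho/\kappa_e\ge1-q$. Consider the fraction of (3) contributed by terms that have a component with more than $k$ vertices. For every $x$, this fraction is at most the probability that bond percolation with retention probability $q$ has such a component.

Root the tree at a leaf, so that each vertex has at most $d$ children. Put $\xi=1/\log n$ and $q'=q(1+\xi)$. For large $n$ we have $\xi\le1$ and $q'<1$. Let $\Lambda_v=\sum_u(q')^{\operatorname{dist}(v,u)}$, summed over $v$ and its descendants. With $J=\lceil\log_dn\rceil$,

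$$
\Lambda:=\max_v\Lambda_v\le\sum_{j\le J}(dq')^j+n(q')^J=O\bigl((dq')^J\bigr)=O(n^b).
$$

Let $S_v$ be the size of the percolation cluster of $v$ inside its own subtree. Put $t=\xi/\Lambda$ and $g_v=\log\mathbb E e^{tS_v}$. We claim that $g_v\le t\Lambda_v\le\xi$. If this holds at the children $u$ of $v$, then

$$
g_v=t+\sum_u\log\bigl(1+q(e^{g_u}-1)\bigr)\le t+q'\sum_ug_u\le t\Lambda_v,
$$

where we used $e^g-1\le(1+g)g$ for $0\le g\le1$. The claim follows by induction.

Every component is the cluster of its top vertex. By Markov's inequality and a union bound, a component of size greater than $k$ exists with probability at most $3ne^{-tk}$. This is at most $\varepsilon/8$ for some $k=O(n^b\log^2n)$.

**Step 3. Estimation:** Put $\gamma=\varepsilon(c_1/2)^k/(10nk)$. With $O(n/\gamma^2)=\exp(O(n^b\log^2n))$ samples, all empirical probabilities of partial assignments are within $\gamma$ of their true values, with probability at least $2/3$.

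Substitute these estimates into (4) to obtain $\widehat W(C)$ for $|C|\le k$. The error is at most $2^kk\gamma$. By (5), this is a relative error of at most $\varepsilon/(10n)$.

Define $\widehat P(x)$ by (3), using $\widehat W$ and keeping only the terms whose components all have at most $k$ vertices. Each term of (3) is positive and has at most $n$ factors $W(C)$, so each retained term is estimated to relative error $\varepsilon/8$. Together with Step 2, this gives

$$
\bigl|\widehat P(x)/P(x)-1\bigr|\le\varepsilon/4
$$

for all $x$ simultaneously. Ratios of these estimates answer every query within $\varepsilon$.

**Step 4. Bounded Treewidth:** Suppose the graph has treewidth at most $\omega$ and maximum degree at most $d+1$. Its vertices can then be partitioned into bags, of size bounded in terms of $\omega$ and $d$, so that the quotient graph is a forest (Ding and Oporowski 1995).

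Treat each bag as one variable. The forest has bounded degree, and its edge potentials have a bounded ratio of largest to smallest entry. Any evidence inside one bag has probability bounded below. Steps 1 to 3 use only these three properties and apply equally to forests, with larger constants in place of $d$ and $\lambda$ and a smaller one in place of $p_0$. ∎
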